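# Rapid Infeasibility Detection by an Augmented Lagrangian Method When Only a Subsystem Is Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the primal-dual augmented Lagrangian method of Armand and Tran (J Optim Theory Appl 181:197–215, 2019) on equality constrained problems whose violated constraints involve only some of the variables. Under a nondegeneracy condition, the infeasible stationary points then form a manifold. We ask which of its points the method selects, and how fast. The exponent 2 in the update of the feasibility parameter turns out to be critical. Suppose that the iterates converge with unit Newton steps and small inertia corrections, and that the satisfied constraints meet a curvature condition. With a smaller exponent, the limit is stationary for the objective on the manifold. With the exponent 2, it need only be approximately stationary, with a bound of sharp order. On an example, no update gives both an optimal limit and a superlinear rate for unit steps from a whole region of starting points. We then rescale the small dual variables before the Newton step and tighten the acceptance test. If the modified method converges to a nondegenerate point of the manifold, this point is stationary for the objective there, and the rate is quadratic under a second-order sufficient condition. For any sparsity pattern and almost every problem, both conditions hold at all infeasible local solutions with least violation.

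**Keywords** Nonlinear optimization · Augmented Lagrangian method · Infeasibility detection · Least constraint violation

## 1 Introduction

A large model is often infeasible because of a few constraints that involve a few variables. The other constraints can still be satisfied, and they usually leave some degrees of freedom. The violation is then minimized on a whole manifold. A solver should detect this quickly. It should preferably also return the point of the manifold with the best objective value, since this point solves the consistent part of the model.

We examine both requirements for the method of Armand and Tran [1], which extends that of Armand and Omheni [2]. It multiplies the objective by a feasibility parameter, chosen of the order of $\|F_k\|^t$, where $F_k$ is a primal-dual residual of the feasibility problem and $t\le2$. By [1, Theorem 5.1], convergence to an infeasible stationary point has order $t$ if the Hessian of the squared violation is positive definite there. This excludes the situation just described. It also excludes the natural limits in the experiments of [1], where a problem with constraints $c=0$ is made infeasible by appending $c_1^2+1=0$: the new violation is minimal on the whole original feasible set.

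Superlinear infeasibility detection was first proved by Byrd et al. [3]. Further results are due to Burke et al. [4] and, for an interior point method, to Dai et al. [5]. To our knowledge, these analyses all rest on second-order conditions that isolate the limit. Regularized Newton methods can converge quadratically to nonisolated minimizers [6], but they ignore the objective when applied to the violation. The minimization of the objective among the points of least violation is studied by Birgin et al. [7] and by Dai and Zhang [8]. For augmented Lagrangian methods, Chiche and Gilbert [9] obtain any prescribed linear rate on convex quadratic problems, and general convex problems are treated in [10,11]. Lexicographic solvers [12] handle inconsistent constraints through priority levels supplied by the user. We know of no published result in which a rapid detection method converges quadratically to a best point among nonisolated minimizers of the violation.

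We prove three results.

- For any sparsity pattern and almost every problem, each infeasible local minimizer of the violation splits the constraints into a nondegenerate inconsistent subsystem and a regular remainder (Theorem 5.1). The Hessian condition of [1] holds only if the remainder is square.
- At such a point, the exponent $t=2$ is critical for the original method (Theorem 5.2). This concerns convergent runs with unit steps and small inertia corrections, under a curvature condition. For $t<2$ the limit is stationary for the objective on the manifold, and an example shows that superlinear convergence can be lost. For $t=2$ the same example has runs converging quadratically to nonoptimal points and runs converging no faster than linearly to the optimal one.
- A modification that needs no additional factorization in the Newton step, and no knowledge of the splitting, removes this conflict (Theorem 5.3). If its iterates converge to such a point, the point is stationary for the objective on the manifold. Under a second-order sufficient condition, the order of convergence is $t$, for any $t\in\,]1,2]$.

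Some of the tools are borrowed. The genericity argument follows Spingarn and Rockafellar [13], and identification by the square root of a residual comes from Facchinei et al. [14]. That the first Newton step after a parameter change needs correctly scaled multipliers is known from penalty methods, see Gould [15].

Section 2 fixes the notation and Sect. 3 states the two algorithms. Their global and asymptotic behaviors are the subjects of Sects. 4 and 5. The example is treated in Sect. 6, and the limits of the analysis in Sect. 7.

## 2 Notation

Norms are Euclidean. For $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, we write $g=\nabla f$, and $A=\nabla c$ for the transposed Jacobian. A subscript $k$ denotes a value at the $k$th iterate and a star a value at the limit. The symbols $O$, $o$ and $\Theta$ refer to $k\to\infty$, and $C$ is a positive constant that may change from line to line.

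A point is an *infeasible stationary point* if $c(x)\neq0$ and $A(x)c(x)=0$. A local minimizer $x^*$ of $\|c\|$ is a *local solution with least violation* if $f(x^*)\le f(x)$ for all nearby $x$ with $\|c(x)\|=\|c(x^*)\|$.

## 3 Algorithm

The problem is to minimize $f(x)$ subject to $c(x)=0$, where $f$ and $c$ are twice continuously differentiable. For $w=(x,y)$, a multiplier estimate $\lambda$, a feasibility parameter $\rho$ and a penalty parameter $\sigma$, let

$$\Phi(w,\lambda,\rho,\sigma)=\begin{pmatrix}\rho g(x)+A(x)y\\ c(x)+\sigma(\lambda-y)\end{pmatrix}.$$

We set $\Phi_k(w)=\Phi(w,\lambda_{k+1},\rho_{k+1},\sigma_{k+1})$ and $F_k=\Phi(w_k,0,0,\sigma_k)$. The regularized Newton iterate for $\Phi_k=0$ from a point $(x_k,\tilde y_k)$ is $w_k^+=(x_k+d_k,y_k^+)$, where

$$\begin{aligned}(H_k+\theta_kI)d_k+A_ky_k^+&=-\rho_{k+1}g_k,\\ c_k+A_k^\top d_k+\sigma_{k+1}(\lambda_{k+1}-y_k^+)&=0,\end{aligned}\tag{1}$$

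and $H_k=\rho_{k+1}\nabla^2f_k+\sum_i\tilde y_{k,i}\nabla^2c_i(x_k)$. We call $\theta_k\ge0$ *admissible* if $K_k+\theta_kI$ is positive definite, where $K_k=H_k+A_kA_k^\top/\sigma_{k+1}$. This is equivalent to the inertia condition of [1].

**Algorithm 1** (Armand and Tran [1])

The data are $w_0$, $\lambda_0=y_0$, $i_0=0$, positive numbers $\rho_0,\sigma_0,\epsilon$, constants $a,\tau\in\,]0,1[$ and $\ell\in\mathbb N$. The positive sequences $\zeta_k\to0$ and $\varepsilon_k\to0$ may be built during the run. Iteration $k$ is as follows.

1. If $k=0$ or
$$\|c_k\|\le a\max\{\|c_{i_j}\|:\max\{k-\ell,0\}\le j\le k\}+\zeta_k,\tag{2}$$
set $i_{k+1}=k$, $\lambda_{k+1}=y_k$, $\rho_{k+1}=\rho_k$, choose $\sigma_{k+1}\in\,]0,\sigma_k]$ and go to Step 3.
2. Set $i_{k+1}=i_k$. If $\|c_j\|>\epsilon$ for all $j\le k$, keep $\sigma_{k+1}=\sigma_k$ and choose $\rho_{k+1}\in\,]0,\tau\rho_k]$; we call this a *reduction iteration*. Otherwise keep $\rho_{k+1}=\rho_k$ and choose $\sigma_{k+1}\in\,]0,\tau\sigma_k]$. In both cases set $\lambda_{k+1}=(\rho_{k+1}/\rho_k)\lambda_k$.
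3. Set $\tilde y_k=y_k$, choose an admissible $\theta_k$ and solve (1).
4. If $\|\Phi_k(w_k^+)\|\le\varepsilon_k$, take the *unit step* $w_{k+1}=w_k^+$. Otherwise use inner iterations to obtain $\|\Phi_k(w_{k+1})\|\le\varepsilon_k$.

As in [1], the inner iterations are assumed to reach any positive tolerance. The standard choice at a reduction iteration is

$$\rho_{k+1}=\min\{\tau\rho_k,\ \gamma\|F_k\|^t\},\qquad\gamma>0,\quad t\in\,]0,2].\tag{3}$$

If $F_k=0$ there, $x_k$ is an infeasible stationary point and the run stops. Apart from safeguards, the code of [1] uses (3) with $t=2$ and $\tau=\gamma=0.2$.

The dual variable of a violated constraint has a nonzero limit, whereas that of a satisfied constraint should be proportional to $\rho$. After a reduction, the latter is too large by the factor $\rho_k/\rho_{k+1}$, and so is its contribution to $H_k$. The following variant corrects this.

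**Algorithm 2**

Proceed as in Algorithm 1, but at reduction iterations replace Steps 3 and 4 by the following.

3′. For each $i$, set
$$\tilde y_{k,i}=\begin{cases}(\rho_{k+1}/\rho_k)\,y_{k,i}&\text{if }|y_{k,i}|\le\|F_k\|^{1/2},\\ y_{k,i}&\text{otherwise.}\end{cases}$$
Choose an admissible $\theta_k$, with $\theta_k=0$ whenever possible, and solve (1).

4′. If
$$E_k:=\|\Phi_k(w_k^+)\|+\|d_k\|^2+\theta_k\|d_k\|/\rho_{k+1}\le\varepsilon_k,$$
set $w_{k+1}=w_k^+$. Otherwise use inner iterations to obtain $\|\Phi_k(w_{k+1})\|\le\min\{1,\rho_{k+1}\}\,\varepsilon_k$.

## 4 Global Convergence Analysis

The modification leaves the global theory of [1] intact.

**Theorem 4.1** *Let Algorithm 2 generate an infinite sequence with $\{x_k\}$ bounded. Every feasible limit point of $\{x_k\}$ satisfies the Fritz John conditions. If there is none, all limit points are infeasible stationary points.*

*Proof* For Algorithm 1 this is [1, Theorem 4.2]. Its proof uses only the parameter updates and the bound $\|\Phi_k(w_{k+1})\|\le\varepsilon_k$. Algorithm 2 preserves both. □

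Once $\|c_k\|\le\epsilon$, no further reduction iteration occurs and the two algorithms follow the same rules. Their asymptotic properties at feasible limits are therefore the same.

## 5 Asymptotic Analysis

The first two assumptions are those of [1].

**Assumption 1** *The algorithm generates an infinite sequence $\{w_k\}$ converging to $w^*=(x^*,y^*)$, with $c^*\ne0$.*

**Assumption 2** *The second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$.*

The next lemma is essentially [1, Lemma 5.1], and it holds for both algorithms.

**Lemma 5.1** *Under Assumption 1, all iterations of large index are reduction iterations. There are $\sigma>0$ and $\hat\lambda$ such that $\sigma_k=\sigma$ and $\lambda_k=\rho_k\hat\lambda$ for large $k$. Moreover $\rho_k\to0$, $F_k\to0$, $y^*=c^*/\sigma$ and $A^*c^*=0$.*

*Proof* If (2) held infinitely often, then $i_k\to\infty$ and $\|c^*\|\le a\|c^*\|$, which is false. So Step 2 is eventually always executed. If some $\|c_j\|$ were at most $\epsilon$, then $\sigma_k\to0$ with $\lambda_k$ and $y_k$ bounded, and $\Phi_k(w_{k+1})\to0$ would give $c^*=0$. This proves the first claim. The others follow from Step 2 and from $\Phi_k(w_{k+1})\to0$. □

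The next two assumptions concern only the problem and the infeasible stationary point $x^*$.

**Assumption 3** *After an orthogonal change of variables and a reordering of the constraints, $x=(u,v)$ and $c(x)=(h(u),b(u,v))$ near $x^*$, where*

(i) *the Hessian of $\frac12\|h\|^2$ at $u^*$ is positive definite;*

(ii) *the matrix $B=\nabla_vb$ has full column rank at $x^*$.*

The Newton step and the tests are invariant under these transformations. The superscripts $u,v,h,b$ denote the corresponding blocks of a vector. When $v$ and $b$ are empty, Assumption 3 is the Hessian condition of [1].

The $v$-block of $A(x)y$ is $B(x)y^b$. Hence $b^*=0$, $y^{*b}=0$ and, for $w_k$ near $w^*$,

$$\|y_k^b\|\le C\|F_k\|.\tag{4}$$

For the same reason, the infeasible stationary points near $x^*$ form the manifold

$$\mathcal M=\{(u^*,v):b(u^*,v)=0\}.$$

Its tangent space at $x^*$ is $\mathcal T=\{d:d^u=0,\ B^{*\top}d^v=0\}$, which is also the kernel of the Hessian of $\frac12\|c\|^2$. So the condition of [1] fails as soon as $B$ is not square. By the implicit function theorem, it still fails after any $C^2$-small perturbation of $h(u)$ and $b(u,v)$.

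Let $W(x,p)=\nabla^2f(x)+\sum_ip_i\nabla^2b_i(x)$. The last assumption is the usual sufficient condition for minimizing $f$ on $\mathcal M$.

**Assumption 4** *There is $p^*$ such that $g^{*v}+B^*p^*=0$ and $W(x^*,p^*)$ is positive definite on $\mathcal T$.*

We first show that this is the typical situation for sparse problems.

**Theorem 5.1** *Let $f$ and $c$ be of class $C^\infty$, and let $c_i$ depend only on the variables with indices in a set $S_i$. Add a linear function to $f$, and add to each $c_i$ an affine function of the variables indexed by $S_i$. For Lebesgue almost all values of the added coefficients, Assumption 3 holds at every infeasible local minimizer of $\|c\|$, and Assumption 4 holds at every infeasible local solution with least violation.*

*Proof* Fix a nonempty set $I\subset\{1,\dots,m\}$. Let $h$ collect the constraints indexed by $I$, and $u$ the variables indexed by $\bigcup_{i\in I}S_i$. Let $b$ and $v$ collect the others, and put $G(u)=\nabla h(u)h(u)$. Say that $x$ has *type $I$* if no component of $h(u)$ vanishes, $G(u)=0$ and $b(x)=0$. Every infeasible stationary point has type $I$ for its set $I$ of violated constraints.

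Call the coefficients *bad* if, at some point of type $I$, one of the following occurs:

- $G'(u)$ is singular;
- $B(x)$ does not have full column rank;
- there is $p$ such that the map $\Lambda_u(v,p)=(g^v(x)+B(x)p,\ b(x))$ vanishes and has a singular derivative.

The bad set is a projection of a countable union of compact sets, so it is measurable. We show that it is null.

Consider $G$ as a function of $u$ and of the coefficients of $h$, on the open set where no $h_i(u)$ vanishes. Take a point $\bar u$ there, a component $u_j$, and $i\in I$ with $j\in S_i$. Adding $\nu(u_j-\bar u_j)$ to $h_i$ leaves $h(\bar u)$ unchanged. It adds $\nu h_i(\bar u)$ to the $j$th component of $G(\bar u)$ and does not affect the others. Thus $G$ is a submersion. By the parametric transversality theorem [16, Chap. 2], for almost all coefficients of $h$, the matrix $G'$ is nonsingular at all zeros of $G$ in this open set. These zeros are then isolated, hence countable.

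Fix such coefficients, one such zero $u$, and the linear coefficients of $b$. The constants added to $b$ and the coefficients of $v$ in $f$ translate the maps $b(u,\cdot)$ and $\Lambda_u$ by arbitrary vectors. By Sard's theorem, zero is a regular value of both maps for almost all translations. A countable union over $u$ and Fubini's theorem show that the bad set is null. We discard it for each of the finitely many sets $I$.

Now let $x^*$ be an infeasible local minimizer of $\|c\|$. Since $B^*$ has full column rank, for every $u$ near $u^*$ there is $v$ near $v^*$ with $b(u,v)=0$. Hence $u^*$ locally minimizes $\|h\|$, and the nonsingular Hessian $G'(u^*)$ is positive definite. This is Assumption 3. If $x^*$ also minimizes $f$ locally on $\mathcal M$, then $p^*$ exists and $W(x^*,p^*)$ is positive semidefinite on $\mathcal T$. It is definite there because the derivative of $\Lambda_{u^*}$ is nonsingular. □

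We turn to the point of $\mathcal M$ selected by Algorithm 1. Let $s$ be the norm of the projection of $g^*$ on $\mathcal T$, that is, the distance from $g^{*v}$ to the range of $B^*$. Then $x^*$ is stationary for $f$ on $\mathcal M$ exactly when $s=0$. Proximal methods select a best minimizer when the weights of the secondary objective are not summable [17]. Here $\sum\rho_k<\infty$, so one might expect no selection at all.

The following heuristic suggests otherwise. If $s>0$, the step along $\mathcal M$ has length about $\rho_{k+1}/\rho_k$, and it creates a residual of the order of its square. Rule (3) then gives $\rho_{k+2}\gtrsim(\rho_{k+1}/\rho_k)^{2t}$. The characteristic polynomial $z^2-2tz+2t$ of this recursion has real roots only for $t\ge2$.

**Theorem 5.2** *Let Assumptions 1–3 hold for Algorithm 1 with the rule (3). Suppose that, for some $\bar\theta\ge0$ and all large $k$,*

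$$w_{k+1}=w_k^+\quad\text{and}\quad\theta_k\le\bar\theta\,(\rho_{k+1}+\|y_k^b\|).\tag{5}$$

*Suppose also that the quadratic map $Q(d)=(d^\top\nabla^2b_i(x^*)d)_i$ satisfies*

$$Q(d)\ne0\quad\text{for all }d\ne0\text{ with }d^u=0.\tag{6}$$

*If $t<2$, then $s=0$. If $t=2$, then $\gamma s^2\le C_*$, where $C_*$ depends only on $\sigma$, $\hat\lambda$, $\bar\theta$ and the derivatives of order at most two of $f$ and $c$ at $x^*$.*

The bound on $\theta_k$ holds if $\theta_k$ is at most a fixed multiple of the infimum of the admissible values. Indeed,

$$K_k=\begin{pmatrix}K_k^h&0\\0&0\end{pmatrix}+\frac1\sigma\nabla b_k\nabla b_k^\top+\rho_{k+1}\nabla^2f_k+\sum_i\tilde y^b_{k,i}\nabla^2b_i(x_k),\tag{7}$$

where $K_k^h=\sum_i\tilde y^h_{k,i}\nabla^2h_i(u_k)+\nabla h_k\nabla h_k^\top/\sigma$ has a positive definite limit. Condition (6) holds, for instance, when $b$ includes constraints that fix the norms of blocks of variables covering $v$.

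*Proof* Let $\Gamma=\gamma$ if $t=2$, and let $\Gamma>0$ be arbitrary if $t<2$. Both claims follow if we prove that $\Gamma s^2\le C_*$. Since $s\le\|g^*\|$, we may assume $s>0$ and $\Gamma\ge1$.

Call $k$ *fast* if $\rho_{k+1}\ge\Gamma\|F_k\|^2$. Because $F_k\to0$, a large index that is not fast satisfies $\rho_{k+1}=\tau\rho_k$. Below, $k$ is large, and the constants $C,C_1,C_2,C_3\ge1$ depend only on the quantities listed in the statement.

*Step 1: the dual variables of $b$.* Let $\eta_k=\|y_k^b\|$ and
$$T_k=\rho_{k+1}\nabla^2f_k+\sum_iy^b_{k,i}\nabla^2b_i(x_k)+\theta_kI.$$
By (5), $\|T_k\|\le C(\rho_{k+1}+\eta_k)$. The $v$-block of (1) is

$$B_ky_{k+1}^b+\rho_{k+1}g_k^v=-(T_kd_k)^v.$$

Its left-hand side has norm at least $s\rho_{k+1}/2$. Since $d_k\to0$, we get $s\rho_{k+1}\le C\eta_k\|d_k\|$, and in particular $0<\rho_{k+1}\le\eta_k$. The same equation gives $\eta_{k+1}\le C(\rho_{k+1}+\eta_k\|d_k\|)$. Hence, with $\delta_k=C_1\|d_k\|/s\to0$,

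$$\max\{\rho_{k+1},\eta_{k+1}\}\le\delta_k\eta_k.\tag{8}$$

It follows that $\rho_k=o(\tau^k)$, so there are infinitely many fast indices.

*Step 2: the inconsistent subsystem.* Let $F^h(u,y^h)=(\nabla h(u)y^h,\ h(u)-\sigma y^h)$. This map vanishes at $(u^*,y^{*h})$. Its derivative there is nonsingular, because the Schur complement of $-\sigma I$ is $1/\sigma$ times the Hessian in Assumption 3(i). Let $\alpha_k$ be the distance from $(u_k,y_k^h)$ to this zero, and let $\beta_k=\alpha_k+\eta_k$. From (4) and $\|F_k^h\|\le\|F_k\|+C\eta_k$, we get $\beta_k\le C_2\|F_k\|$.

The $u$- and $h$-blocks of (1) form a Newton equation for $F^h=0$, with a perturbation of size $O(\rho_{k+1}+\eta_{k+1}+\eta_k\|d_k\|)=o(\eta_k)$. Therefore $\alpha_{k+1}=O(\alpha_k^2)+o(\eta_k)$, and $\beta_{k+1}=o(\beta_k)$.

Fix a large fast index $k_0$ such that $\delta_k\le\tau$ and $\beta_{k+1}\le\tau\beta_k$ for $k\ge k_0$. Then

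$$\Gamma\beta_k^2\le C_2^2\rho_{k+1}\qquad\text{for all }k\ge k_0.\tag{9}$$

For a fast $k$, this follows from $\beta_k\le C_2\|F_k\|$. For the other indices it follows by induction, since $\beta_k^2\le\tau^2\beta_{k-1}^2$ and $\rho_{k+1}=\tau\rho_k$.

*Step 3: the residual created by the step.* The $b$-block of (1) gives

$$b_{k+1}-\sigma y_{k+1}^b+\sigma\rho_{k+1}\hat\lambda^b=b_{k+1}-b_k-\nabla b_k^\top d_k=\tfrac12Q(d_k)+o(\|d_k\|^2).$$

By (6) and compactness of the unit sphere, $\|d\|^2\le C(\|Q(d)\|+\|d^u\|^2)$ for all $d$. By (9), $\|d_k^u\|^2\le4\beta_k^2\le4C_2^2\rho_{k+1}$. Consequently,

$$s^2\delta_k^2\le C_3(\|F_{k+1}\|+\rho_{k+1}).$$

Assume, for a contradiction, that $\Gamma s^2>2C_2^2C_3$. By (8) and (9), $\delta_k^2\ge\rho_{k+1}^2/\eta_k^2\ge\Gamma\rho_{k+1}/C_2^2$. Thus $C_3\rho_{k+1}\le s^2\delta_k^2/2$, and

$$\|F_{k+1}\|\ge s^2\delta_k^2/(2C_3).\tag{10}$$

*Step 4: a potential.* Define

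$$\mu=\frac{\Gamma s^4}{4C_3^2},\qquad\pi_k=\frac{\rho_{k+1}}{\eta_k},\qquad\omega_k=\frac{\mu\rho_{k+1}}{\eta_k^2},\qquad V_k=\frac{\ln(1/\pi_k)}{\ln\omega_k}.$$

By (8), $\pi_k\le\delta_k<1$. By (9), $\omega_k\ge(\Gamma s^2/(2C_2C_3))^2>1$. So $V_k>0$.

If $k+1$ is not fast, then $\rho_{k+2}=\tau\rho_{k+1}$ and $\eta_{k+1}\le\tau\eta_k$. Hence $\pi_{k+1}\ge\pi_k$, $\omega_{k+1}\ge\omega_k$ and $V_{k+1}\le V_k$.

If $k+1$ is fast, then (10) gives $\rho_{k+2}\ge\mu\delta_k^4$. Using $\eta_{k+1}\le\delta_k\eta_k$ and then $\delta_k\ge\pi_k$, we obtain

$$\pi_{k+1}\ge\frac{\mu\delta_k^3}{\eta_k}\ge\omega_k\pi_k^2,\qquad\omega_{k+1}\ge\frac{\mu^2\delta_k^2}{\eta_k^2}\ge\omega_k^2.$$

Therefore

$$V_{k+1}\le\frac{2\ln(1/\pi_k)-\ln\omega_k}{2\ln\omega_k}=V_k-\frac12.$$

This happens infinitely often, which contradicts $V_k>0$. The theorem holds with $C_*=\max\{\|g^*\|^2,\,2C_2^2C_3\}$. □

The rest of this section concerns Algorithm 2 and uses neither (5) nor (6). Let $p_k=y_k^b/\rho_k$. For $w_k$ near $w^*$, (4) shows that Step 3′ rescales all of $y_k^b$. It rescales no component with $y_i^*\ne0$, and it can only move the others toward zero. Thus

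$$\tilde y_k^b=\rho_{k+1}p_k,\qquad\|\tilde y_k^h-y^{*h}\|\le\|y_k^h-y^{*h}\|.\tag{11}$$

**Lemma 5.2** *Let Assumptions 1–3 hold for Algorithm 2. Then $\{p_k\}$ converges to a vector $p^*$ such that $g^{*v}+B^*p^*=0$.*

*Proof* Let $k$ be large. If the unit step is accepted, divide the $v$-block of (1) by $\rho_{k+1}$. With (11) and $E_k\le\varepsilon_k$, this gives

$$\|g_k^v+B_kp_{k+1}\|\le\|W(x_k,p_k)\|\,\|d_k\|+\frac{\theta_k\|d_k\|}{\rho_{k+1}}\le C(1+\|p_k\|)\sqrt{\varepsilon_k}+\varepsilon_k.$$

Otherwise, Step 4′ gives $\|g_{k+1}^v+B_{k+1}p_{k+1}\|\le\varepsilon_k$. Since $B^*$ has full column rank, in both cases $\|p_{k+1}\|\le C+\frac12\|p_k\|$, so $\{p_k\}$ is bounded. The same inequalities then give $g^{*v}+B^*p_k\to0$, and the conclusion follows. □

We now use the variables $z=(u,y^h,v,p)$. Let $z_k=(u_k,y_k^h,v_k,p_k)$, let $z^*$ be its limit, and set

$$e_k=\|z_k-z^*\|+\rho_k.$$

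Note that $\|F_k\|\le C\|w_k-w^*\|\le Ce_k$ when $e_k$ is small. Let $z_k^+$ be obtained from $w_k^+$ by dividing the block $y^b$ by $\rho_{k+1}$. Finally, define

$$\Psi(z,\rho)=\begin{pmatrix}\nabla h(u)y^h+\rho\,(g^u(x)+\nabla_ub(x)p)\\ h(u)-\sigma y^h+\sigma\rho\hat\lambda^h\\ g^v(x)+B(x)p\\ b(x)+\sigma\rho(\hat\lambda^b-p)\end{pmatrix}.$$

If $y^b=\rho p$, then up to the order of the rows, $\Phi(w,\rho\hat\lambda,\rho,\sigma)$ is $\Psi(z,\rho)$ with its third block multiplied by $\rho$.

**Lemma 5.3** *Let Assumptions 1–4 hold for Algorithm 2. Then $\Psi(z^*,0)=0$ and the derivative $\Psi_z(z^*,0)$ is nonsingular. At any reduction iteration with $\sigma_k=\sigma$, $\lambda_k=\rho_k\hat\lambda$ and $e_k$ small enough, $\theta_k=0$ and*

$$\|z_k^+-z^*\|\le C(e_k^2+\rho_{k+1}).$$

*Proof* The equality follows from Lemmas 5.1 and 5.2. The matrix $\Psi_z(z^*,0)$ is block lower triangular, with diagonal blocks

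$$\begin{pmatrix}\sum_iy_i^{*h}\nabla^2h_i^*&\nabla h^*\\ \nabla h^{*\top}&-\sigma I\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}W^{vv}(x^*,p^*)&B^*\\ B^{*\top}&0\end{pmatrix}.$$

The first is nonsingular by Assumption 3(i), and the second by Assumptions 3(ii) and 4.

Let $N(x,d)=\|d^u\|^2+\|\nabla b(x)^\top d\|^2$. By (7) and (11), there is $\kappa>0$ such that, for small $e_k$,

$$d^\top K_kd\ge\kappa N(x_k,d)+\rho_{k+1}\,d^\top W(x_k,p_k)d.$$

The form $N(x^*,\cdot)$ is nonnegative and vanishes exactly on $\mathcal T$, where $W(x^*,p^*)$ is positive definite. By Finsler's lemma, there is $\nu>0$ such that $d^\top W(x,p)d+\nu N(x,d)$ is positive definite at $(x^*,p^*)$, and hence nearby. So $K_k$ is positive definite once $\nu\rho_{k+1}\le\kappa$, and Step 3′ takes $\theta_k=0$.

Newton's method is invariant under nonsingular linear scalings of the unknowns and of the equations. By (11), $z_k^+$ is therefore the Newton iterate for $\Psi(\cdot,\rho)=0$, with $\rho=\rho_{k+1}$, from the point $\tilde z=(u_k,\tilde y_k^h,v_k,p_k)$. Moreover, $\|\tilde z-z^*\|\le e_k$. Thus

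$$z_k^+-z^*=\Psi_z(\tilde z,\rho)^{-1}\Big(\big[\Psi(z^*,\rho)-\Psi(\tilde z,\rho)-\Psi_z(\tilde z,\rho)(z^*-\tilde z)\big]-\Psi(z^*,\rho)\Big).$$

The inverse is bounded, the bracket has norm at most $Ce_k^2$ by Assumption 2, and $\|\Psi(z^*,\rho)\|\le C\rho$. □

We can now establish the rate of convergence of Algorithm 2.

**Theorem 5.3** *Let Assumptions 1–3 hold for Algorithm 2. Then $x^*$ is stationary for $f$ on $\mathcal M$. Suppose in addition that Assumption 4 holds and that $\rho_{k+1}=O(\|F_k\|^t)$ for some $t\in\,]1,2]$. Then*

$$e_{k+1}=O(e_k^t).$$

*If moreover $\ln(1/\varepsilon_k)=o(t^k)$, for example if $\{\varepsilon_k\}$ is geometric, then the unit step is accepted for all large $k$.*

*Proof* Lemma 5.2 gives the first claim and shows that $e_k\to0$. Since $\|F_k\|=O(e_k)$, we have $\rho_{k+1}=O(e_k^t)$. Lemma 5.3 then gives $\theta_k=0$ and $\|z_k^+-z^*\|=O(e_k^t)$. This proves the estimate when the unit step is accepted.

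Next, $\|d_k\|=O(e_k)$ and $\|\Phi_k(w_k^+)\|\le\|\Psi(z_k^+,\rho_{k+1})\|=O(e_k^t)$, so $E_k=O(e_k^t)$. If the unit step is rejected, Step 4′ yields

$$\|\Psi(z_{k+1},\rho_{k+1})\|\le\|\Phi_k(w_{k+1})\|/\rho_{k+1}\le\varepsilon_k<E_k.$$

Since $z_{k+1}\to z^*$ and $\Psi_z(z^*,0)$ is nonsingular,

$$\|z_{k+1}-z^*\|\le C\|\Psi(z_{k+1},0)\|\le C(E_k+\rho_{k+1})=O(e_k^t).$$

So the estimate holds in both cases. As $t>1$ and $e_k\to0$, it implies that $E_k\le\exp(-\nu t^k)$ for some $\nu>0$ and all large $k$. Under the last hypothesis, $E_k\le\varepsilon_k$ eventually. □

Lemma 5.3 needs only that $e_k$ be small. With the rule (3) and $t>1$, reduction iterations with unit steps therefore converge from every $(z,\rho)$ near $(z^*,0)$ with $\rho>0$. Combining Theorems 5.1 and 5.3 removes the nondegeneracy hypotheses for almost all problems.

**Corollary 5.1** *For any sparsity pattern and almost every problem in the sense of Theorem 5.1, the following holds. Let Algorithm 2 use the rule (3) with $t=2$. If $\{w_k\}$ converges and $x^*$ is an infeasible local solution with least violation, then $(x_k,y_k^h,p_k,\rho_k)$ converges Q-quadratically.*

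## 6 An Example

We analyze a problem built in the same way as the infeasible test problems of [1]. For $u\in\mathbb R$ and $v\in\mathbb R^2$, it reads

$$\text{minimize }-v_1\quad\text{subject to}\quad u=0,\quad\tfrac12(\|v\|^2-1)=0,\quad u^2+1=0.$$

Here $h=(u,u^2+1)$, $b=\frac12(\|v\|^2-1)$ and $\mathcal M$ is a circle. Assumption 3 and (6) hold on $\mathcal M$, and $s=|v_2^*|$. The solution with least violation is $\bar x=(0,1,0)$. Assumption 4 holds there with $p^*=1$, so Theorem 5.3 applies to Algorithm 2.

Consider reduction iterations of Algorithm 1 with unit steps, $\sigma=1$, $\hat\lambda=0$ and $\tau=0.2$. The values $u=0$ and $y^h=(0,1)$ are preserved, so the state is $(v,\eta,\rho)$ with $\eta=y^b$. For $\eta>0$ the value $\theta=0$ is admissible, and we use it. We mark the next state by $+$ and set $\pi=\rho^+/\eta$ and $q=\eta^+/\eta$. System (1) becomes $\eta d+\eta^+v=\rho^+(1,0)^\top$ and $b+v^\top d=\eta^+$. Hence

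$$q=\frac{\pi v_1+b}{\|v\|^2+\eta},\qquad v^+=(1-q)v+\pi\binom10,\qquad b^+-\eta^+=\frac{\|d\|^2}2=\frac{(b-\eta^+)^2+\pi^2v_2^2}{2\|v\|^2}.\tag{12}$$

Also $\|F\|^2=\eta^2\|v\|^2+(b-\eta)^2$. Let $\mathcal R$ be the set of states such that

$$0<\rho\le1.25\,\eta,\qquad\eta\le b\le0.01,\qquad v_1>0,\qquad0<|v_2|\le0.1.$$

**Proposition 6.1** *Start the iteration (12) in $\mathcal R$.*

(i) *For any choices of $\rho^+\in\,]0,0.2\rho]$, the primal iterates converge to a point of $\mathcal M$. If this point is $\bar x$, then neither $\|x_k-\bar x\|$ nor $\|F_k\|$ tends to zero R-superlinearly. With the rule (3) and $t<2$, the limit is always $\bar x$.*

(ii) *Use (3) with $t=2$, and let $b\le3\eta$ and $\gamma v_2^2\le0.1$ initially. Then $\{w_k\}$ converges Q-quadratically to a point with $s>0$. The ratio of $s$ to the initial $|v_2|$ tends to one as the initial $\eta$ tends to zero.*

(iii) *Use (3) with $t=2$, and let $\eta\le2\rho$ and $\rho\le\min\{5\gamma\|F\|^2,\,10^{-4}\gamma v_2^4\}$ initially. Then the limit is $\bar x$.*

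*Proof* In $\mathcal R$ we have $1\le\|v\|^2\le1.02$, $0.99\le v_1\le\|v\|^2$ and $\pi\le0.25$. So (12) gives

$$0.96\,\pi\le q\le\pi+b\le0.26,\qquad\eta^+\le b^+\le0.27\,b+\tfrac12\pi^2v_2^2,\qquad v_2^+=(1-q)v_2.$$

These bounds show that $\mathcal R$ is invariant.

(i) The sequence $|v_{2,k}|$ decreases, and $0.96\,\pi|v_2|\le|v_2|-|v_2^+|$. Thus $\pi v_2\to0$, then $b\to0$ and $\eta\to0$, and the iterates converge. On the other hand, $|v_{2,k}|\ge0.74^k|v_{2,0}|$. If the limit is $\bar x$, then

$$0.74^k|v_{2,0}|\le\|x_k-\bar x\|\le\sum_{j\ge k}\|d_j\|\le\sum_{j>k}(2\|F_j\|)^{1/2},$$

which rules out both superlinear rates. The last claim is Theorem 5.2.

(ii) If $b\le3\eta$, then $\rho^+\le5.02\,\gamma\eta^2$. By (12),

$$\frac{b^+-\eta^+}{\eta^+}\le0.505\left(\frac b\eta+\frac{\rho^+v_2^2}{\eta^2v_1}\right)\le0.505\,(3+5.08\,\gamma v_2^2)\le2.$$

So both conditions persist. It follows that $q_k\le(5.02\gamma+3)\eta_k$ and $\|d_k\|=O(\eta_k)$. Hence $\eta_{k+1}=O(\eta_k^2)$ and $\|w_k-w^*\|=\Theta(\eta_k)$. Finally, $s=|v_{2,0}|\prod_k(1-q_k)$, with $q_k\le0.26$ and $\sum_kq_k\le(5.02\gamma+3)\eta_0/0.74$.

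(iii) The conditions give $\rho^+=0.2\rho$ and $\pi\ge0.1$. They persist, because

- $\eta^+\le(\pi+0.01)\eta\le2\rho^+$;
- $\|F^+\|\ge b^+-\eta^+\ge0.004\,v_2^2$, so that $5\gamma\|F^+\|^2\ge0.8\rho\ge\rho^+$;
- $(v_2^+)^4\ge0.74^4\,v_2^4\ge0.2\,v_2^4$.

Thus $q\ge0.096$ at every iteration, and $v_2\to0$. □

From its second term on, each of these sequences is a run of Algorithm 1. To see this, start from $u_0=0$, $y_0=0$ and the given $v$, with $\rho_0=\rho^+$ and $\theta_0=\eta$. Take $\sigma_k=1$, $a=0.9$, $\zeta_k\le0.05$, $\epsilon<1$, and tolerances $\varepsilon_k\ge\|\Phi_k(w_k^+)\|$ tending to zero.

For $\gamma\ge10$, part (ii) produces limits with $\gamma s^2$ arbitrarily close to $0.1$. The threshold $t=2$ and the order $\gamma^{-1/2}$ of the bound on $s$ in Theorem 5.2 are therefore sharp. The states in part (iii) form a set with nonempty interior, as is seen by fixing $v$ and taking $\rho=\eta$ small. So the quadratic rate of [1, Theorem 5.1] does not extend to Assumption 3, even with $t=2$ and $\tau=\gamma=0.2$.

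## 7 Conclusions

When only a subsystem is inconsistent, the dual variables have two scales: order one for the violated constraints and order $\rho$ for the others. Algorithm 1 treats them alike. Under the hypotheses of Theorem 5.2, it then reaches a stationary point of the objective for $t<2$, but the example shows that it may do so slowly and that for $t=2$ it may converge quickly to a nonoptimal point. Algorithm 2 separates the two scales. Its step is then a Newton step for a system that remains nonsingular at $\rho=0$, and the assumptions for this are generic at local solutions with least violation, for every sparsity pattern.

As in [1], the asymptotic theorems assume convergence of the primal-dual iterates, which requires the violation to stay above the threshold $\epsilon$. Theorem 5.2 says nothing about runs with infinitely many calls to the inner iterations or with larger inertia corrections. Assumption 3 covers the test problems of [1] at regular feasible points of the original problem when $c_1$ is affine, but it need not hold when $c_1$ is nonlinear. We have not tested Algorithm 2 numerically, and we have not bounded the extra inner work that its tighter tolerance may cause far from the limit.
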